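# Limits of buffering structures for robust perfect adaptation under mass-action kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reaction network shows robust perfect adaptation (RPA) when the steady-state level of an output ignores certain disturbances without any tuning of parameters. Hirono, Gupta and Khammash proved that kinetics-independent RPA always comes from one subnetwork of zero index, a buffering structure, and is implemented by linear integrators. We study how far this description extends to mass-action networks with independent rate constants, no conserved quantities and a stable positive steady state. We replace buffering structures by *scaling structures*, which capture every proof of RPA by a parameter-independent block-triangular form of the logarithmic Jacobian. One such structure suffices when the set point depends on at most five rate constants, and none need exist when it depends on six. For catalyzed one-to-one conversions on a strongly connected graph, one structure suffices for all choices of catalysts, including added birth–death species, exactly when the graph has no $K_4$ minor. Beyond this boundary the failure can be exponential. We exhibit bimolecular networks with $M$ species and $7M+1$ reactions in which one RPA property needs at least $(3/2)^{M/4-1}$ structures, when each structure is only required to work in limiting flux regimes. We also give a four-species network that adapts although its controller has no integrator with a rational gradient.

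## I. Introduction

### A. Context and motivation

Cells hold many concentrations at fixed levels while their environment changes. Rate laws and rate constants are rarely known, so one would like to recognize this behavior from the structure of the reaction network.

For unrestricted kinetics the problem is solved. The law of localization of Okada and Mochizuki confines perturbations to output-complete subnetworks of zero influence index [2]. Hirono, Gupta and Khammash proved that these buffering structures account for all kinetics-independent RPA, and they attached linear integrators to each of them [1]. They also proposed, as the "Robust Adaptation is Topological" (RAT) principle, that other classes of systems admit similar descriptions. Kuhrs, Telek and Vassena have since identified buffering structures with the block-triangular canonical form of a layered mixed matrix [3].

Mass-action kinetics is the first class on which to test this proposal, because it supports additional RPA properties, such as that of the incoherent feedforward loop. A linear integrator is known to exist when the set point depends on two rate constants [1, 4]. In general, robustness can be tested by Gröbner bases [5] or by the rank of a symbolic matrix [6]. Checa and Kaihnsa recently expressed that rank through the iterated circuits of the stoichiometric matroid [7], and a related criterion for hyperplane arrangements appears in Ref. [8]. These combinatorial criteria prove robustness by checking *every* iterated circuit. They leave open whether the checks can be merged into one structure, as in Ref. [1], or at least into a short list.

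### B. Main results and structure of the paper

All results concern mass-action networks with independent rate constants, no conserved quantities and a stable positive steady state.

In Sec. II we extend the influence index from subnetworks to partitions of the reactions. A partition of zero index is called a scaling structure. We show that one exists exactly when RPA follows from a parameter-independent block-triangular form of the logarithmic Jacobian. We then allow a different partition in each limiting flux regime. With $M$ species, $N$ reactions and one perturbed constant, $N^{2M}$ partitions always suffice.

In Sec. III we prove that $2^{\Omega(M)}$ partitions can be necessary, even for bimolecular networks with $N=O(M)$ (Theorem 1). The exponent is thus optimal up to a logarithmic factor.

In Sec. IV we locate the boundary. One scaling structure suffices for set points that depend on at most five constants (Theorem 2), and five cannot be replaced by six. For conversion networks the exact obstruction is a $K_4$ minor, that is, a Wheatstone bridge (Theorem 3). In Sec. V we show that admitting polynomial, rational and logarithmic integrators does not restore the integral-control description (Theorem 4).

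Several ingredients are classical. The networks of Sec. III adapt because of Volterra's distinction between odd and even conservative communities [9, 10]. Skew-symmetric matrices of odd order are the standard example of singularity without a zero block [11]. The flux identity used in Sec. V is the known multiplicative dependence in the braid arrangement [8, Example 2.6]. Our contributions are the lower bound, the two sharp boundaries and the nonexistence of the integrator.

## II. Mass-action systems and certificates of adaptation

In this section we fix the setting and specify what counts as a structural explanation of RPA. We write $\mathbf 1_F$ for the indicator vector of $F$ and $\circ$ for the entrywise product. For subspaces, $L\circ H$ is the span of all products, and $L|_F$ is the projection of $L$ to the coordinates in $F$.

### A. Mass-action systems

Consider $M$ species and a set $E$ of $N$ reactions, with

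$$\dot x=S\,r(x),\qquad r_A=k_Ax^{b_A}.$$

Let $B$ be the $N\times M$ matrix whose rows are the reactant vectors $b_A$.

**Assumption 1.** The matrix $S$ has rank $M$. For some positive $k$ there is a positive steady state whose Jacobian is Hurwitz, meaning that all its eigenvalues have negative real part.

Put $L=\ker S$ and $d=\dim L=N-M$. For $v\in L$ define the logarithmic Jacobian

$$J(v)=S\,\mathrm{diag}(v)\,B,$$

and call $v$ *regular* if $J(v)$ is invertible. Any positive $v\in L$ and any positive $\bar x$ are the flux and concentration vectors of a steady state, for $k_A=v_A/\bar x^{b_A}$. The Jacobian there is $J(v)\,\mathrm{diag}(\bar x)^{-1}$. If $v$ is regular, then

$$\frac{\partial\log\bar x}{\partial\log k_A}=-v_AJ(v)^{-1}S_A,$$

where $S_A$ is the column of $S$ indexed by $A$.

A species $Y$ exhibits *RPA with respect to* $P\subseteq E$ if, for all rate constants near those of Assumption 1, its steady-state level $\bar y$ is independent of $k_A$ for $A\in P$. A rational function that vanishes on an open set vanishes identically. Hence RPA is equivalent to

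$$\mathbf 1_Y^\top J(v)^{-1}S_A=0\qquad\text{for all }A\in P\text{ and all regular }v\in L. \tag{1}$$

### B. Linear certificates and scaling structures

Fix $Y$ and $P$.

**Definition 2.** An *admissible pair* consists of subspaces $U,Q\subseteq\mathbb R^M$ with $\dim U+\dim Q=M$, such that $u_Y=0$ for $u\in U$ and $q^\top S_A=0$ for $q\in Q$, $A\in P$. It is *valid at* $v$ if $q^\top J(v)u=0$ for all $q\in Q$ and $u\in U$. A *linear certificate* is an admissible pair that is valid at every $v\in L$.

The quantities $q\cdot x$ play the role of integrators, and $U$ contains the directions in which the logarithmic concentrations may respond. If a pair is valid at a regular $v$, counting dimensions gives $J(v)U=Q^\perp$ and $J(v)^\top Q=U^\perp$. Therefore

$$J(v)^{-1}S_A\in U\quad(A\in P),\qquad J(v)^{-\top}\mathbf 1_Y\in Q. \tag{2}$$

In particular, a linear certificate implies Eq. (1).

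**Definition 3.** A *grouping* is a partition $\mathcal P$ of $E$ in which each reaction of $P$ is a block by itself. Let $H_{\mathcal P}\subseteq\mathbb R^N$ be the space of vectors that are constant on blocks, and set

$$U_{\mathcal P}=\{u:\ u_Y=0,\ Bu\in H_{\mathcal P}\},\qquad \lambda(\mathcal P)=\sum_{F\in\mathcal P}\dim L|_F-d-\dim U_{\mathcal P}.$$

A *scaling structure* is a grouping with $\lambda(\mathcal P)=0$.

The matrix $J(v)$ maps $U_{\mathcal P}$ into $S(L\circ H_{\mathcal P})$, which has dimension $\sum_F\dim L|_F-d$. Taking $v$ regular shows that $\lambda(\mathcal P)\ge0$.

A buffering structure that contains $P$ and avoids $Y$ gives a scaling structure: make each internal reaction a block, and put all external reactions in one block. The feedforward "sniffer" of Ref. [1], whose adaptation has no buffering structure, is also covered. Separating its inflow from its other five reactions gives $\lambda=1+3-3-1=0$.

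**Proposition 4.** A linear certificate exists if and only if a scaling structure exists.

The proof is given in Appendix A.

### C. Flux regimes

Let us now allow the explanation to depend on which fluxes dominate. Given a basis $c^1,\dots,c^d$ of $L$, let the *tier* $T_j$ be the set of reactions at which $c^j$ is the first basis vector with a nonzero entry. We call the basis a *regime* if every $T_j$ is nonempty and $c^j$ is positive on $T_j$. For small $\varepsilon>0$, the vector $v(\varepsilon)=\sum_j\varepsilon^jc^j$ is then a positive steady flux, of order $\varepsilon^j$ on $T_j$.

In the limit each tier carries a single flux mode, so we define

$$\lambda_T(\mathcal P)=\sum_{F\in\mathcal P}\#\{j:T_j\cap F\ne\emptyset\}-d-\dim U_{\mathcal P}.$$

We say that $\mathcal P$ *covers* the regime if $\lambda_T(\mathcal P)\le0$. The vectors $c^j|_F$ with $T_j\cap F\neq\emptyset$ are independent by triangularity, so $\lambda_T\le\lambda$. A scaling structure thus covers all regimes at once.

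**Proposition 5.** If $Y$ exhibits RPA with respect to one reaction $A$, then some list of at most $N^{2M}$ groupings covers all regimes.

*Proof.* By Eq. (1), Cramer's rule and continuity, replacing the $Y$ column of $J(v)$ by $v_AS_A$ gives a singular matrix for every $v\in L$. So there is a unit vector $(u,a)$ with $u_Y=0$ and $Bu+a\mathbf 1_A\in v(\varepsilon)^{-1}\circ L$. The basis vectors $\varepsilon^jv(\varepsilon)^{-1}\circ c^j$ of this space converge to $\mathbf 1_{T_j}$. Passing to a limit, we obtain $(u,a)\ne0$ with $u_Y=0$ and $Bu+a\mathbf 1_A$ constant on every tier.

Let $\mathcal P$ consist of $\{A\}$ and the level sets of $Bu$ on the other reactions. The tier of $A$ meets at most two blocks, and every other tier meets one. If $u\ne0$, then $\dim U_{\mathcal P}\ge1$. If $u=0$, then $\{A\}$ is a tier. In both cases $\lambda_T(\mathcal P)\le0$.

The partition is determined by the span of those differences $b_{A'}-b_{A''}$ that are orthogonal to $u$. There are at most $N^{2M}$ such spans. ∎

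If the sign condition on regimes is dropped, the tiers are the iterated circuits of Ref. [7], and covering all of them is equivalent to RPA by Theorem A of that work. Lists of groupings are therefore a complete method for proving RPA. Our lower bound uses only the physical, positive regimes.

## III. An exponential lower bound

Here we show that the list in Proposition 5 cannot always be made short.

### A. Food webs

Let $M=2m$, and let $G$ be a simple directed graph on $\{0,1,\dots,M-1\}$ containing the arc $(0,1)$. Opposite arcs are allowed. The network $\Gamma_G$ has species $X_1,\dots,X_{M-1},Y$ and reactions

$$\begin{aligned}
e_{\rm in}&:\ \emptyset\to Y,\\
e_{01}&:\ Y+X_1\to2X_1,\\
e_{ij}&:\ X_i+X_j\to2X_j\qquad\text{for every other arc }(i,j),
\end{aligned}$$

where $X_0=\emptyset$. Thus $e_{0j}$ is $X_j\to2X_j$ for $j\neq1$, and $e_{i0}$ is $X_i\to\emptyset$. We take $P=\{e_{\rm in}\}$.

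A *tour* $\tau$ is a directed Hamiltonian cycle $0\to i_1\to\dots\to i_{M-1}\to0$ with $i_1=1$. Its flux $v_\tau\in L$ equals one on its arcs and on $e_{\rm in}$, and zero elsewhere. Put $O(\tau)=\{i_1,i_3,\dots,i_{M-1}\}$, and let $h(G)$ be the number of distinct sets $O(\tau)$.

**Theorem 1 (Exponential lower bound).** Suppose that $G$ has a tour. Then $\Gamma_G$ satisfies Assumption 1, and $Y$ exhibits RPA with respect to $e_{\rm in}$. Each of the following has at least $h(G)/2^{m-1}$ members:

(a) any list of groupings that covers all regimes;

(b) any list of admissible pairs such that, for every tour $\tau$, some member is valid at $v_\tau$.

For the complete directed graph the bound is at least $2^{M/2}/(2M)$. For every $M\ge8$ divisible by four, there is a choice of $G$ with $N=7M+1$ for which it is at least $(3/2)^{M/4-1}$.

*Proof.* For $v\in L$, let $f=v_{\rm in}=v_{01}$. Let $K_{ij}=v_{ji}-v_{ij}$ for $1\le i,j<M$, with zero flux on absent arcs. Every reaction that changes $X_i$ has exactly one molecule of $X_i$ among its reactants. Flux balance therefore makes the diagonal entry of $J(v)$ at $X_i$ vanish, and

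$$J(v)=\begin{pmatrix}K&f\mathbf 1_{X_1}\\-f\mathbf 1_{X_1}^\top&-f\end{pmatrix}.$$

*Stability.* Order the species as $Y,X_{i_1},\dots,X_{i_{M-1}}$ along a tour. Then $J(v_\tau)$ is tridiagonal, with diagonal $(-1,0,\dots,0)$, subdiagonal $1$ and superdiagonal $-1$. If $J(v_\tau)z=\theta z$, then $\mathrm{Re}\,\theta\,\|z\|^2=-|z_Y|^2$. So $\mathrm{Re}\,\theta\ge0$ forces $z_Y=0$, and the successive rows then give $z=0$. Hence $J(v_\tau)$ is Hurwitz, and $S$ has rank $M$. Since $G$ is strongly connected, $L$ contains positive vectors $v$ arbitrarily close to $v_\tau$. Taking $k=v$ and $\bar x=\mathbf 1$ verifies Assumption 1.

*Adaptation.* The matrix $K$ is skew-symmetric of odd order, so $K\pi=0$ for some $\pi\ne0$. Extend $\pi$ by $\pi_Y=0$. Then

$$J(v)\pi=-f\pi_1\mathbf 1_Y,\qquad J(v)^\top\pi=f\pi_1\mathbf 1_Y. \tag{3}$$

For regular $v$, both $J(v)^{-1}\mathbf 1_Y$ and $J(v)^{-\top}\mathbf 1_Y$ are therefore nonzero multiples of $\pi$. Since $S_{\rm in}=\mathbf 1_Y$, Eq. (1) follows. At $v_\tau$ we may take $\pi=\mathbf 1_{O(\tau)}$.

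We next attach to each member of a list a subspace of dimension at most $m$. It will contain $\mathbf 1_{O(\tau)}$ for every tour that the member serves.

*Admissible pairs.* If $(U,Q)$ is valid at $v_\tau$, Eqs. (2) and (3) give $\mathbf 1_{O(\tau)}\in U\cap Q$. One of $U$ and $Q$ has dimension at most $m$.

*Groupings.* A tour defines a regime as follows. Take $c^1=v_\tau$. For each arc outside $\tau$, take the unit flux around the directed cycle formed by that arc and a part of $\tau$, including $e_{\rm in}$ whenever $e_{01}$ is used. The first tier is $\tau\cup\{e_{\rm in}\}$, and the other $d-1$ tiers are singletons. If $\beta$ blocks of $\mathcal P$ meet the arcs of $\tau$, then

$$\lambda_T(\mathcal P)=\beta-\dim U_{\mathcal P}.$$

For $u\in U_{\mathcal P}$, put $u_0=0$. The entry of $Bu$ on an arc $(i,j)$ is then $u_i+u_j$, and the entries along $\tau$ determine $u$. Thus $U_{\mathcal P}$ embeds in the $\beta$-dimensional space of vectors on $\tau$ that are constant on blocks. If $\mathcal P$ covers the regime, this embedding is onto.

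Every vector in the image has alternating sum zero around $\tau$. Hence no block contains exactly one arc of $\tau$, and $\dim U_{\mathcal P}=\beta\le m$. The all-ones vector is also in the image, and its preimage is $\mathbf 1_{O(\tau)}$.

*Counting.* Consider a subspace of dimension at most $m$ on which the coordinate $u_1$ is not identically zero. Its vectors are determined by $u_1$ and at most $m-1$ further coordinates. It therefore contains at most $2^{m-1}$ zero–one vectors with $u_1=1$. This proves (a) and (b).

For the complete directed graph, $h(G)=\binom{2m-2}{m-1}\ge4^{m-1}/M$.

For the sparse family, divide the vertices into $\ell=M/4$ cyclically ordered groups of four, with $0$ and $1$ in the first. Include all arcs within a group and all arcs from a group to the next, for a total of $28\ell=7M$. A tour may visit the groups in turn, in any internal orders that start with $0,1$. Hence $h(G)\ge2\cdot6^{\ell-1}$, and $h(G)/2^{2\ell-1}\ge(3/2)^{\ell-1}$. ∎

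### B. Example: a Wheatstone bridge

Take $M=4$ and the arcs $01,12,13,23,20,30$, which form an orientation of $K_4$. The seven reactions are

$$\begin{gathered}\emptyset\to Y,\qquad Y+X_1\to2X_1,\qquad X_2\to\emptyset,\qquad X_3\to\emptyset,\\ X_1+X_2\to2X_2,\qquad X_1+X_3\to2X_3,\qquad X_2+X_3\to2X_3.\end{gathered}$$

Theorem 1 gives stability and RPA. Eliminating $x_1,x_2,x_3$ from the steady-state equations yields

$$\bar y=\frac{k_{12}k_{30}-k_{13}k_{20}}{k_{01}k_{23}}.$$

The fluxes $v_{12},v_{13},v_{23}$ are free coordinates on $L$, and $\pi=(v_{23},-v_{13},v_{12},0)$. These vectors span three dimensions as $v$ ranges over regular fluxes. By Eqs. (2) and (3), a linear certificate would have $\dim U\ge3$ and $\dim Q\ge3$, whereas $\dim U+\dim Q=4$. This set point depends on six rate constants and has no scaling structure.

## IV. When one structure suffices

We now show that the bridge marks the boundary in two senses.

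### A. Set points with at most five constants

A *gammoid* is a contraction of a transversal matroid. We use the following standard facts [12]. Gammoids are closed under minors and duality, and they include all matroids of rank at most two. In particular, they include all matroids on at most five elements. The cycle matroid of a graph is a gammoid if and only if the graph has no $K_4$ minor.

**Lemma 6.** Let $C$ be a real $s\times n$ matrix of rank $s$ whose column matroid is a gammoid and whose kernel $\Lambda$ contains a vector without zero entries. Let $B'$ be a real matrix with $n$ rows. Suppose that $C\,\mathrm{diag}(v)B'$ has rank less than $s$ for every $v\in\Lambda$. Then some partition $\mathcal P$ of the columns satisfies

$$\chi(\mathcal P):=\sum_{F\in\mathcal P}\dim\Lambda|_F-\dim\Lambda+\dim D_{\mathcal P}\le s-1,$$

where $D_{\mathcal P}$ is spanned by the differences of rows of $B'$ that lie in a common block.

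The proof is given in Appendix B.

**Theorem 2.** Under Assumption 1, suppose that $Y$ exhibits RPA with respect to $P$. If the columns $S_A$ with $A\notin P$, taken modulo the span of the columns in $P$, represent a gammoid, then a scaling structure exists. This is always so when $\bar y$ depends on at most five rate constants and $P$ consists of the remaining reactions. The number five is best possible.

*Proof.* Let $C$ be the matrix of these columns in the quotient space, whose dimension we call $s$. Its kernel is $\Lambda=L|_{E\setminus P}$, of dimension $N-|P|-s$. Let $B'$ be $B$ with the rows in $P$ and the column of $Y$ removed.

For regular $v$, Eq. (1) shows that $q=J(v)^{-\top}\mathbf 1_Y$ is a nonzero functional on the quotient. It annihilates $C\,\mathrm{diag}(v|_{E\setminus P})B'$, because $q^\top J(v)=\mathbf 1_Y^\top$. Regular fluxes are dense, so Lemma 6 applies and gives a partition $\mathcal P'$.

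Add the reactions of $P$ as singletons to obtain a grouping $\mathcal P$. Since $\dim U_{\mathcal P}=M-1-\dim D_{\mathcal P'}$,

$$\lambda(\mathcal P)=\sum_{F\in\mathcal P'}\dim\Lambda|_F+|P|-(N-M)-\dim U_{\mathcal P}=\chi(\mathcal P')-(s-1)\le0.$$

Hence $\lambda(\mathcal P)=0$. Sharpness follows from Sec. III B. ∎

### B. Conversion networks

In a *conversion network*, each reaction turns one molecule into another, creates one or removes one, and may have arbitrary catalysts. Its graph has a vertex for each species, a vertex $\emptyset$, and an arc for each reaction. The matrix $S$ is the incidence matrix of this graph without the row of $\emptyset$.

We say that a conversion network is *built on* $G$ if its graph is $G$ together with any number of birth–death species, each joined only to $\emptyset$ by two opposite arcs. No bound is placed on the molecularity.

**Theorem 3 (The bridge is the only obstruction).** Let $G$ be a strongly connected directed graph containing $\emptyset$. The following are equivalent:

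(i) the underlying undirected graph has no $K_4$ minor;

(ii) in every network built on $G$ that satisfies Assumption 1, every RPA property of a species has a scaling structure.

*Proof.* Birth–death species create no $K_4$ minor, so (i) implies (ii) by Theorem 2.

Suppose now that $G$ has a $K_4$ minor. Let $X_1,\dots,X_n$ be its species and $S_G$ its stoichiometric matrix. Partition its vertices into four connected, pairwise adjacent sets $V_0\ni\emptyset,V_1,V_2,V_3$. Let $\sigma:\mathbb R^n\to\mathbb R^3$ sum the coordinates over each of $V_1,V_2,V_3$.

For $v\in\ker S_G$, let $K(v)$ be the skew-symmetric $3\times3$ matrix whose $(i,j)$ entry is the net flow from $V_j$ to $V_i$. Signed cycles through $V_0,V_i,V_j$ show that every skew-symmetric matrix occurs. The vector $\pi(v)=(K_{23},K_{31},K_{12})$ lies in the kernel of $K(v)$.

Let $W$ be the space of arc vectors $\varphi$ for which there is $\xi\in\mathbb R^3$, extended by $\xi_0=0$, with $\varphi_A=\xi_i+\xi_j$ on every arc between distinct sets $V_i$ and $V_j$. Entries on arcs inside a set are unrestricted. Flux balance gives

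$$\sigma S_G\,\mathrm{diag}(v)\varphi=K(v)\xi\qquad(\varphi\in W). \tag{4}$$

Fix a positive integer vector $v^0\in\ker S_G$ with $\pi(v^0)\ne0$, and put $p=\sigma^\top\pi(v^0)$. The columns of $S_G$ for arcs inside the four sets span $\ker\sigma$. By Eq. (4), $S_G\,\mathrm{diag}(v^0)$ therefore maps $W$ onto $p^\perp$, and it annihilates some rational $\varphi^0\in W$ with $\xi=\pi(v^0)$.

Let $\Pi$ be the orthogonal projection onto $p^\perp$. After clearing denominators, we find $\kappa>0$, an integer matrix $B_0$ with columns in $W$, and an integer vector $w$ such that

$$S_G\,\mathrm{diag}(v^0)B_0=-\kappa\Pi,\qquad B_0p=\kappa\varphi^0,\qquad S_G\,\mathrm{diag}(v^0)w=\kappa p.$$

*The network.* Add birth–death species $Y$ and $Z_A$, one $Z_A$ for each arc. Give the arc $A$, with tail $t(A)$, the rate $k_Ax_{t(A)}z_A$, where $x_\emptyset=1$. Choose catalysts so that the ratios of birth rate to death rate are proportional to

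$$\frac{x^{-p}}{y}\quad\text{for }Y,\qquad\frac{x^{(B_0)_A}y^{w_A}}{x_{t(A)}z_A}\quad\text{for }Z_A.$$

This is done by placing positive exponents in the birth reaction and negative ones in the death reaction.

A steady flux consists of $v\in\ker S_G$ and turnover rates $g,g_A$ of the new species. Apply $J$ to a vector $(u,\eta,\zeta)$ indexed by $(X,Y,Z)$, and write $\varphi_A=u_{t(A)}+\zeta_A$ with $u_\emptyset=0$. The three groups of rows give

$$S_G\,\mathrm{diag}(v)\varphi,\qquad-g(p\cdot u+\eta),\qquad g_A(B_0u+w\eta-\varphi)_A.$$

*Stability.* Set all concentrations to one, $v=v^0$, $g=1$, and all $g_A$ equal to a large number. The Jacobian is then Hurwitz if its fast block and the Schur complement of that block are Hurwitz [13]. The fast block is a negative multiple of the identity. The Schur complement describes

$$\dot u=-\kappa\Pi u+\kappa p\eta,\qquad\dot\eta=-p\cdot u-\eta.$$

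Its eigenvalues are $-\kappa$ and the roots of $\theta^2+\theta+\kappa\|p\|^2$. So Assumption 1 holds.

*Adaptation.* Keep these turnover rates and let $v$ be near $v^0$. Combine the $X$ rows with coefficients $\sigma^\top\pi(v)$, and add multiples of the $Z$ rows to cancel $\varphi$. Call the coefficient vector $q(v)$. By Eq. (4), the result is a multiple of $\eta$. The multiple is $\kappa\|p\|^2$ at $v^0$, so it is nonzero nearby. Thus $q(v)$ is a nonzero multiple of $J^{-\top}\mathbf 1_Y$. Its $Y$ entry is zero, so $Y$ adapts to its own birth rate constant.

*No certificate.* The vector $\rho(v)=J^{-1}\mathbf 1_Y$ has $\eta=0$, $\varphi=B_0u\in W$ and $K(v)\xi=0$. At $v^0$, its component $u$ is a nonzero multiple of $p$, so $\xi\ne0$. By continuity, $\xi$ is a nonzero multiple of $\pi(v)$ near $v^0$.

Choose $v$ and $v''$ near $v^0$ with $\pi(v)$ and $\pi(v'')$ not parallel. The $Z$ rows annihilate $\rho(v'')$ at every flux. So, for all $v'\in\ker S_G$,

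$$q(v)^\top J(v')\rho(v'')=\alpha\,\pi(v)^\top K(v')\pi(v''),\qquad\alpha\ne0.$$

Some $v'$ makes this nonzero, whereas by Eq. (2) a linear certificate would make it zero. Proposition 4 now shows that (ii) fails. ∎

## V. Adaptation without a closed-form integrator

One might try to recover the integral-control description of Ref. [1] by admitting nonlinear integrators with state-dependent gain, as in Ref. [14]. To see the limits of this approach, consider the controller

$$\begin{aligned}
e_1&:X_3\to X_1+X_3,& e_2&:X_1+Y\to X_2+Y,& e_3&:X_1+X_3\to2X_3,\\
e_4&:X_2\to\emptyset,& e_5&:X_1+X_2\to X_1+X_3,& e_6&:X_2+X_3\to X_2,
\end{aligned}$$

and close the loop with $e_7:X_3\to X_3+Y$ and $e_8:Y\to\emptyset$.

By an *integrator* we mean a nonconstant function $z(x_1,x_2,x_3)$, possibly depending on the rate constants, such that $\dot z=0$ whenever $y=\bar y$. This includes all laws of the form $\dot z=g(x,y)(y-\bar y)$.

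**Theorem 4.** This network satisfies Assumption 1, and every positive steady state has

$$\bar y=\frac{k_3k_4+k_1k_5}{k_2k_6}.$$

For every choice of positive rate constants, no integrator has a rational gradient. In particular, none has the form $R_0+\sum_ic_i\log R_i$ with rational functions $R_i$ and constants $c_i$.

*Proof.* At steady state, $r_2=r_4+r_5$, $r_6=r_3+r_5$ and $r_1=r_3+r_4+r_5$. Hence $r_2r_6=r_3r_4+r_1r_5$, and division by $x_1x_2x_3$ gives the set point.

For $k=(3,2,1,1,1,2,1,1)$, the all-ones vector is a steady state. Its characteristic polynomial is $\theta^4+7\theta^3+13\theta^2+13\theta+12$, whose second and third Hurwitz determinants are $78$ and $426$. So it is stable.

Suppose that $dz$ is a nonzero closed rational one-form annihilating the controller's vector field at $y=\bar y$. Substitute $tx$ for $x$ and take the leading coefficient as $t\to\infty$. This gives a nonzero closed rational form annihilating the quadratic part of the field, which is

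$$-x_3(k_3x_1\partial_1+k_6x_2\partial_3)+x_1\mathcal R,\qquad\mathcal R=-k_5x_2\partial_2+(k_3x_3+k_5x_2)\partial_3.$$

Expand the new form as a Laurent series in $x_1$. By closedness it is the differential of

$$\mu\log x_1+\sum_{j\ge j_0}x_1^jz_j(x_2,x_3),$$

where $\mu$ is constant, $z_j$ is rational for $j\ne0$, and $dz_0$ is rational. Comparing powers of $x_1$ gives

$$x_3(\mathcal D_jz_j+\delta_{j0}\,\mu k_3)=\mathcal Rz_{j-1},\qquad\mathcal D_j=jk_3+k_6x_2\partial_3. \tag{5}$$

For $j\ne0$, the operator $\mathcal D_j$ is injective on rational functions, since its kernel consists of exponentials in $x_3$. No function in its image has a simple pole along $x_3=0$, because $\mathcal D_j$ preserves regularity there and raises the order of any pole by one.

Injectivity gives $z_j=0$ for $j<0$. Put $\nu=\mu k_3/k_6$. At $j=0$, Eq. (5) gives $z_0=-\nu x_3/x_2+\psi(x_2)$ with $\psi'$ rational. At $j=1$ it reads

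$$\mathcal D_1z_1=-\frac{k_5(x_2\psi'+\nu)}{x_3}-\frac{\nu(k_3+k_5)}{x_2}.$$

The simple pole must be absent, so $x_2\psi'=-\nu$ and $z_1=-\nu(k_3+k_5)/(k_3x_2)$. At $j=2$ we get $\mathcal D_2z_2=k_5z_1/x_3$, which forces $\nu=0$. Then $\mu=0$, $dz_0=0$ and $z_1=0$, and Eq. (5) makes all later $z_j$ vanish. The form is zero, a contradiction. ∎

The theorem does not exclude smooth local integrators with transcendental gradients, so it does not contradict the general internal model principle.

## VI. Conclusions

Under Assumption 1, the description of RPA by a single structure of zero index extends to mass-action networks whose set points depend on at most five constants, and to conversion networks without a Wheatstone bridge. Neither condition can be relaxed within its family. Outside this range, one RPA property can require exponentially many groupings, and a controller can lack any integrator with a rational gradient.

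The RAT principle survives in a weaker form. Mass-action RPA is still determined by the reactant vectors and the stoichiometric matroid [7], but it need not be witnessed by a short list of vanishing indices.

Theorem 1 bounds the size of these structural explanations and is not a computational hardness result. The food webs have a short explanation of a different kind, namely parity. We do not know whether every mass-action RPA property has some certificate of polynomial size. Extending Theorems 2 and 3 to networks with conserved quantities is another natural next step.

## Appendix A: Proof of Proposition 4

Given a scaling structure, take $U=U_{\mathcal P}$ and $Q=\big(S(L\circ H_{\mathcal P})\big)^\perp$. Their dimensions add to $M$ because $\lambda(\mathcal P)=0$. Since $L$ contains a positive vector, $\mathbf 1_A\in L\circ H_{\mathcal P}$ for $A\in P$. Thus $(U,Q)$ is a linear certificate.

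Conversely, let $(U,Q)$ be a linear certificate. Put

$$\Phi=BU+\mathbb R^P+\mathbb R\mathbf 1,\qquad\Theta=L\circ\Phi.$$

Since $S\Theta\subseteq Q^\perp$, we have $\dim\Theta\le d+\dim U$.

The stabilizer $H=\{a:a\circ\Theta\subseteq\Theta\}$ is a unital subalgebra of $\mathbb R^N$, so it equals $H_{\mathcal P}$ for a partition $\mathcal P$. For $A\in P$ we have $\mathbf 1_A\in\Theta$, and hence $\mathbf 1_A\in H$. So $\mathcal P$ is a grouping. Let $L_1=L\circ H$, and note that $L_1\circ\Phi=\Theta$. We claim that

$$\dim\Theta-\dim L_1\ge\dim\Phi-\dim(\Phi\cap H). \tag{6}$$

This is a form of the linear Kneser theorem [15], and we recall its standard proof. For subspaces $(\Lambda,\Psi)$ and a vector $a\in\Lambda$ without zero entries, consider the replacement

$$(\Lambda,\Psi)\mapsto(\Lambda+a\circ\Psi,\ \Psi\cap a^{-1}\circ\Lambda).$$

It preserves the sum of the dimensions, the condition $\mathbf 1\in\Psi$, and the inclusion $\Lambda\circ\Psi\subseteq\Theta$.

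Fix $v\in L_1$ without zero entries. Start from $(L_1,\Phi)$ with $a=v$, and continue as long as $\Psi$ can be made smaller. The final pair satisfies

$$v\circ\Phi\subseteq\Lambda_v\subseteq\Theta,\qquad\Psi_v\circ\Lambda_v\subseteq\Lambda_v.$$

There are finitely many unital subalgebras. So the spaces $\Lambda_v$ have the same stabilizer $H'$ for some set of vectors $v$ spanning $L_1$. These spaces sum to $\Theta$, which gives $H'\subseteq H$. For such a $v$ we have $\Psi_v\subseteq\Phi\cap H$, and Eq. (6) follows from $\dim\Lambda_v+\dim\Psi_v=\dim L_1+\dim\Phi$.

The right side of Eq. (6) is the dimension of the image of $BU$ in $\mathbb R^N/H$, which is at least $\dim U-\dim U_{\mathcal P}$. Therefore

$$\lambda(\mathcal P)=\dim L_1-d-\dim U_{\mathcal P}\le\dim\Theta-d-\dim U\le0.\qquad∎$$

## Appendix B: Proof of Lemma 6

*Only the matroid matters.* The Orlik–Solomon theorem states that the linear relations among wedge products of the forms $d\ell_A/\ell_A$, for nonzero linear functions $\ell_A$, depend only on the matroid of those functions [16]. We apply it to the coordinates $v_A$ on $\Lambda$, whose matroid is dual to that of $C$.

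For $v$ without zero entries, the nullity of $C\,\mathrm{diag}(v)B'$ is

$$\dim\ker B'+\dim\{\delta\in\Lambda:\ v^{-1}\circ\delta\in\operatorname{im}B'\}.$$

The last space is the common kernel of the forms $\sum_Aw_A\,dv_A/v_A$ with $w\perp\operatorname{im}B'$. Its generic codimension is the largest number of such forms with nonzero wedge product. So the hypothesis of the lemma depends on $C$ only through its matroid (see also Refs. [7, 8]). The same is true of $\chi$, and we may choose any real representation.

*Transversal matroids.* Here we pass to a generic sparse representation, as is done for root counts in Ref. [17]. Choose a presentation $F_1,\dots,F_s$ of the matroid. A generic matrix whose $i$th row is supported on $F_i$ represents it [12].

Let $\mathcal C$ be the linear space of matrices with these supports and zero row sums. It contains a representation, obtained by scaling the columns of a generic one by a kernel vector without zero entries. Hence a generic member of $\mathcal C$ is a representation, and it has $\mathbf 1$ in its kernel.

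As $C$ ranges over $\mathcal C$, the rows of $CB'$ range independently over the spaces $D_i$ spanned by differences of rows of $B'$ indexed by $F_i$. By hypothesis, these spaces have no linearly independent representatives. Rado's theorem [12] then gives a set $I$ with

$$\dim\sum_{i\in I}D_i\le|I|-1.$$

Let $\mathcal P$ be the finest partition in which each $F_i$, $i\in I$, lies in one block. Then $D_{\mathcal P}=\sum_{i\in I}D_i$. The $|I|$ independent rows indexed by $I$ vanish on $\bigoplus_F\Lambda|_F$, so $\sum_F\dim\Lambda|_F\le n-|I|$. Since $\dim\Lambda=n-s$, we get $\chi(\mathcal P)\le s-1$.

*Gammoids.* Write the matroid as $\widetilde{\mathcal M}/X$ with $\widetilde{\mathcal M}$ transversal. Deletion preserves transversality, so we may assume that $X$ is independent and that $\widetilde{\mathcal M}$ has no coloops. Represent it by $\widetilde C$, with kernel $\widetilde\Lambda$, and take $C$ to be the corresponding contraction. Dropping the coordinates in $X$ maps $\widetilde\Lambda$ bijectively onto $\Lambda$.

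Put $\widetilde B=B'\oplus I_X$. For $\tilde v\in\widetilde\Lambda$ without zero entries, with image $v\in\Lambda$,

$$\operatorname{rank}\widetilde C\,\mathrm{diag}(\tilde v)\widetilde B=|X|+\operatorname{rank}C\,\mathrm{diag}(v)B'<s+|X|.$$

By density the rank bound holds on all of $\widetilde\Lambda$. The transversal case gives a partition $\widetilde{\mathcal P}$ with $\chi(\widetilde{\mathcal P})\le s+|X|-1$.

Let $\mathcal P$ be its restriction to the original columns, and let $t$ be the number of its blocks contained in $X$. Each such block contributes at least one dimension, so

$$\sum_{F\in\widetilde{\mathcal P}}\dim\widetilde\Lambda|_F\ge\sum_{F\in\mathcal P}\dim\Lambda|_F+t.$$

The projection of $D_{\widetilde{\mathcal P}}$ to $\mathbb R^X$ has rank $|X|-t$, and its kernel contains $D_{\mathcal P}$. Thus $\dim D_{\widetilde{\mathcal P}}\ge\dim D_{\mathcal P}+|X|-t$. Adding the two inequalities gives $\chi(\mathcal P)\le\chi(\widetilde{\mathcal P})-|X|\le s-1$. ∎
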